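\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\mathrm{T}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\BT}{\mathrm{bt}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\newcommand{\tSig}{\widetilde\Sigma}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
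\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{Error Bounds for Approximate Balanced Truncation\\ without a Singular Value Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced truncation of a large stable linear system is carried out in practice with low-rank approximations of its two Gramians. Zhang and Li bounded the additional error in the Hankel and $\Htwo$ norms by $O(\epsilon^{1/4})$, where $\epsilon$ is the error in the Gramians. They assume that the Gramians are approximated from below, that the Hankel singular values have a gap at the cut, and that $\epsilon$ is sufficiently small. We prove bounds that need none of these three assumptions. For any positive semidefinite approximate Gramians and any order up to the rank of their product, subtracting an explicit diagonal matrix from the reduced state matrix gives a stable model. The $\Hinf$ error of this damped model is at most twice the sum of the discarded approximate Hankel singular values, plus an explicit term of order $\sqrt{\epsilon\ln(1/\epsilon)}$. That term depends only on the Lyapunov residuals, the norms of the approximate Gramians, and the stability radius of the original system, and a family of examples attains it up to an absolute factor. The usual, undamped model can be unstable for arbitrarily small $\epsilon$, but it always obeys the same bound on a shifted half-plane. Whenever it is stable, it obeys the bound in the $\Hinf$ norm with two further terms that involve its own stability radius. In addition, the $\Htwo$ error of any stable reduced model is within $O(\sqrt\epsilon)$ of its distance to a small computable system.

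\bigskip\noindent
{\bf Keywords:} model reduction, balanced truncation, low-rank Gramian, Lyapunov residual, stability, error bound

\smallskip\noindent
{\bf Mathematics Subject Classification} 93B11, 93A15, 65F45
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Models of complex physical processes are often too large to be simulated or controlled directly. Model reduction replaces them by small models with nearly the same input-output behavior. We consider the linear time-invariant system
\begin{subequations}\label{eq:sys}
\begin{align}
\bx'(t)&=A\bx(t)+B\bu(t),\quad \bx(0)=0,\\
\by(t)&=C^{\T}\bx(t),
\end{align}
\end{subequations}
where $A\in\bbR^{n\times n}$ is stable, $B\in\bbR^{n\times m}$, and $C\in\bbR^{n\times p}$. Its transfer function is $H(s)=C^{\T}(sI-A)^{-1}B$. A projection method chooses $X_1,Y_1\in\bbR^{n\times r}$ with $Y_1^{\T}X_1=I_r$ and replaces $(A,B,C)$ by
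\begin{equation}\label{eq:proj}
(Y_1^{\T}AX_1,\;Y_1^{\T}B,\;X_1^{\T}C).
\end{equation}

Balanced truncation \cite{moore} builds $X_1$ and $Y_1$ from the controllability and observability Gramians $P$ and $Q$. If the Hankel singular values satisfy $\sigma_r>\sigma_{r+1}$, then the reduced system is stable \cite{pesi}, and its transfer function $H_{\BT}$ is within $2\sum_{j>r}\sigma_j$ of $H$ in the $\Hinf$ norm \cite{enns,glover}. For large $n$, only low-rank approximations $\wtd P$ and $\wtd Q$ can be computed \cite{liwh,penzl}. They lead to another transfer function $\wtd H_{\BT}$, to which neither guarantee applies.

Gugercin, Sorensen, and Antoulas \cite{gsa} studied the effect of such approximations and pointed out that stability is no longer assured; see \cite{chah,wpl} for further work on approximate balancing. The result closest to ours is due to Zhang and Li \cite[Theorem~4.4]{zhli}. With $\epsilon$ a bound on $\|P-\wtd P\|$ and $\|Q-\wtd Q\|$, they give explicit estimates of the form
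\begin{equation}\label{eq:ZL}
\|H-\wtd H_{\BT}\|\le\|H-H_{\BT}\|+O(\epsilon^{1/4})
\end{equation}
in the Hankel and $\Htwo$ norms. They require $\wtd P\preceq P$, $\wtd Q\preceq Q$, and $\sigma_r>\sigma_{r+1}$, and $\epsilon$ must be small relative to this gap and to the stability margin of the exact reduced system. Their constants contain the reciprocals of the gap and of $\sigma_r$. More recently, Reis \cite[Theorem~3.1]{reis} proved that ADI-based balanced truncation converges in $\Hinf$ to the exact one for a class of infinite-dimensional systems. Padovan \cite[Theorem~1]{pado} bounded the change of the balancing subspaces caused by projecting one Gramian. Both also need a gap, because they too compare singular subspaces.

Our aim is a bound that holds for any singular values and any accuracy of the Gramians. We do not compare with exact balanced truncation. Instead, we show that a suitably damped projection onto all computed balancing directions is close to \eqref{eq:sys}, and that it satisfies a pair of balanced Lyapunov inequalities exactly. The classical theory then applies to this small system.

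To describe the outcome, let $\wtd\sigma_1\ge\dots\ge\wtd\sigma_k>0$ be the approximate Hankel singular values and let $r\le k$. Let $\tau$ be the scaled bound on the Lyapunov residuals in \eqref{eq:adm}, which can be taken to be $O(\epsilon)$. Let $1/\nu$ be the stability radius of $A$, and set $\kappa=\tau\nu/(\|\wtd P\|\,\|\wtd Q\|)$. Subtract $\tau/\wtd\sigma_j^2$ from the $j$th diagonal entry of the reduced state matrix, for each $j$. Theorem~\ref{thm:main} says that the resulting model $\wtd H_\tau$ is always stable and
\begin{equation}\label{eq:intro}
\|H-\wtd H_\tau\|_{\Hinf}\le2\sum_{j=r+1}^k\wtd\sigma_j+\sqrt{12\,\tau\nu\,\big[3+\kappa+\ln(1+1/\kappa)\big]}.
\end{equation}
The last term involves neither $n$, nor $r$, nor any Hankel singular value. The undamped model $\wtd H_{\BT}$ satisfies the same bound on the half-plane $\re s\ge\tau/\wtd\sigma_r^2$. If it is stable, as it is under the hypotheses of \cite{zhli}, then it satisfies \eqref{eq:intro} with two additional terms that are computable from $\tau$ and $r\times r$ matrices. We also obtain an estimate in the $\Htwo$ norm.

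Examples show that the square root in \eqref{eq:intro} cannot be improved, that the logarithm is needed for the damped model, and that the undamped model admits no unconditional $\Hinf$ bound. For completeness, we also show by standard perturbation theory that, for a fixed minimal system with $\sigma_r>\sigma_{r+1}$, the term $O(\epsilon^{1/4})$ in \eqref{eq:ZL} can be replaced by $O(\epsilon)$, with or without damping.

Truncation based on Lyapunov inequalities is a known technique \cite{bdg,hipr}. So is the general idea of recovering stability by a modification, either of the Lyapunov equations \cite{wsl} or of the reduced model \cite{amfa}. To our knowledge, the particular damping used here and the estimate of its cost in Theorem~\ref{thm:near} are new.

Section~\ref{sec:review} recalls the facts about balanced truncation that we use. Section~\ref{sec:approx} defines the two approximate reduced systems. Section~\ref{sec:quality} proves the bounds and examines their sharpness, and Section~\ref{sec:concl} concludes. An appendix treats truncation under Lyapunov inequalities.

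\bigskip\noindent
{\bf Notation.}
For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_{\F}$ is the Frobenius norm. The superscripts $\T$ and $\HH$ denote the transpose and the conjugate transpose. For Hermitian matrices, $\preceq$ and $\prec$ refer to the semidefinite order, and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. A matrix is stable if all its eigenvalues have negative real parts. We write $\iota=\sqrt{-1}$ and $\eu=\exp(1)$.

\section{Background on balanced truncation}\label{sec:review}
The material in this section can be found in \cite{anto}.

\subsection{Gramians and norms}
The Gramians of \eqref{eq:sys} are the positive semidefinite solutions of
\begin{equation}\label{eq:lyap}
AP+PA^{\T}+BB^{\T}=0,\qquad A^{\T}Q+QA+CC^{\T}=0.
\end{equation}
The system is minimal if and only if both are positive definite. Every symmetric $K$ with $AK+KA^{\T}+BB^{\T}\preceq0$ satisfies $P\preceq K$, and likewise for $Q$. The Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $PQ$. We use the norms
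$$
\|H\|_{\Hinf}=\sup_{\omega\in\bbR}\|H(\iota\omega)\|=\sup_{\re s\ge0}\|H(s)\|,\qquad
\|H\|_{\Htwo}^2=\frac1{2\pi}\int_{\bbR}\|H(\iota\omega)\|_{\F}^2\,d\omega,
$$
and the Hankel norm $\|H\|_{\HH}=\sigma_1$. They satisfy $\|H\|_{\Htwo}^2=\tr(C^{\T}PC)=\tr(B^{\T}QB)$ and $\|H\|_{\HH}\le\|H\|_{\Hinf}$. Hence every upper bound on an $\Hinf$ norm below also bounds the Hankel norm.

The reciprocal of the complex stability radius of $A$ is
\begin{equation}\label{eq:nu}
\nu:=\sup_{\omega\in\bbR}\|(\iota\omega I-A)^{-1}\|=\sup_{\re s\ge0}\|(sI-A)^{-1}\|.
\end{equation}
For instance, $\nu\le1/\alpha$ if $A+A^{\T}\preceq-2\alpha I$ with $\alpha>0$.

\subsection{The classical bound}
The transfer function of \eqref{eq:proj} depends only on the column spaces of $X_1$ and $Y_1$, since a change of biorthogonal bases is a similarity transformation of the reduced system. Balanced truncation uses the right and left invariant subspaces of $PQ$ that belong to $\sigma_1^2,\dots,\sigma_r^2$. If $P=Q=\diag(\sigma_1,\dots,\sigma_n)$, it keeps the first $r$ states.

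\begin{theorem}[\cite{enns,glover,pesi}]\label{thm:classical}
Suppose that \eqref{eq:sys} is stable and minimal and that $\sigma_r>\sigma_{r+1}$. Then its balanced truncation of order $r$ is stable, and $\|H-H_{\BT}\|_{\Hinf}\le2\sum_{j=r+1}^n\sigma_j$.
\end{theorem}

\section{Approximate balanced truncation and a damped variant}\label{sec:approx}
Let $\wtd P=\wtd S\wtd S^{\T}$ and $\wtd Q=\wtd R\wtd R^{\T}$, where $\wtd S$ and $\wtd R$ are any real matrices with $n$ rows such that $k:=\rank(\wtd S^{\T}\wtd R)=\rank(\wtd P\wtd Q)\ge1$. The usual procedure has three steps.
\begin{enumerate}
\item Compute a thin SVD $\wtd S^{\T}\wtd R=\wtd U\tSig\wtd V^{\T}$, where $\tSig=\diag(\wtd\sigma_1,\dots,\wtd\sigma_k)$ and $\wtd\sigma_1\ge\dots\ge\wtd\sigma_k>0$.
\item Set $X=\wtd S\wtd U\tSig^{-1/2}$, $Y=\wtd R\wtd V\tSig^{-1/2}$, and $(\wtd A,\wtd B,\wtd C)=(Y^{\T}AX,Y^{\T}B,X^{\T}C)$.
\item For $1\le r\le k$, let $\wtd A_{11}$ and $\tSig_1$ be the leading $r\times r$ blocks of $\wtd A$ and $\tSig$. Let $\wtd B_1$ and $\wtd C_1$ consist of the first $r$ rows of $\wtd B$ and $\wtd C$. The reduced transfer function is
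$$
\wtd H_{\BT}(s)=\wtd C_1^{\T}(sI-\wtd A_{11})^{-1}\wtd B_1.
$$
\end{enumerate}
If singular values are repeated, any SVD may be used. Direct multiplication gives
\begin{equation}\label{eq:XY}
Y^{\T}X=I_k,\quad \wtd PY=X\tSig,\quad \wtd QX=Y\tSig,\quad
X^{\T}X\preceq\|\wtd P\|\tSig^{-1},\quad Y^{\T}Y\preceq\|\wtd Q\|\tSig^{-1}.
\end{equation}

We call a number $\tau>0$ {\em admissible} if
\begin{equation}\label{eq:adm}
A\wtd P+\wtd PA^{\T}+BB^{\T}\preceq\frac{\tau}{\|\wtd Q\|}\,I,\qquad
A^{\T}\wtd Q+\wtd QA+CC^{\T}\preceq\frac{\tau}{\|\wtd P\|}\,I.
\end{equation}
This places no restriction on $\wtd P$ and $\wtd Q$, since every large $\tau$ is admissible. When $\wtd S$, $\wtd R$, $B$, and $C$ have few columns, the left-hand sides have low rank and their largest eigenvalues are cheap to compute. If
\begin{equation}\label{eq:eps}
\|P-\wtd P\|\le\epsilon_1,\qquad\|Q-\wtd Q\|\le\epsilon_2,\qquad\epsilon:=\max\{\epsilon_1,\epsilon_2\}>0,
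\end{equation}
then subtracting \eqref{eq:lyap} shows that one admissible value is
\begin{equation}\label{eq:tau-eps}
\tau=2\|A\|\max\{\epsilon_1\|\wtd Q\|,\;\epsilon_2\|\wtd P\|\}.
\end{equation}

For an admissible $\tau$, define
\begin{equation}\label{eq:damped}
\wtd H_\tau(s)=\wtd C_1^{\T}\big(sI-\wtd A_{11}+\tau\tSig_1^{-2}\big)^{-1}\wtd B_1,\qquad
G_\tau(s)=\wtd C^{\T}\big(sI-\wtd A+\tau\tSig^{-2}\big)^{-1}\wtd B.
\end{equation}
We call $\wtd H_\tau$ the {\em damped} approximate balanced truncation of order $r$. The function $G_\tau$ is the case $r=k$. The damping acts like Tikhonov regularization: it is weak on states with large $\wtd\sigma_j$ and strong on states with small $\wtd\sigma_j$.

Our bounds are stated in terms of the computed values $\wtd\sigma_j$. The next lemma converts them to the exact ones. Its second assertion is \cite[Lemma~4.2]{zhli}.

\begin{lemma}\label{lm:sv}
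If \eqref{eq:eps} holds, then $\wtd\sigma_j^2\le\sigma_j^2+\epsilon_1\|\wtd Q\|+\epsilon_2\|P\|$ for $1\le j\le k$. If $\wtd P\preceq P$ and $\wtd Q\preceq Q$, then $\wtd\sigma_j\le\sigma_j$.
\end{lemma}

\begin{proof}
We have $\wtd\sigma_j^2=\lambda_j(\wtd Q^{1/2}\wtd P\wtd Q^{1/2})$, $\lambda_j(\wtd Q^{1/2}P\wtd Q^{1/2})=\lambda_j(P^{1/2}\wtd QP^{1/2})$, and $\lambda_j(P^{1/2}QP^{1/2})=\sigma_j^2$. Both claims follow from two applications of Weyl's monotonicity theorem.
\end{proof}

\section{Quality of the reduced systems}\label{sec:quality}
Throughout this section $A$ is stable, $1\le r\le k$, and $\tau$ is admissible. Put
\begin{gather}
\gamma=\frac{\tau}{\wtd\sigma_r^2},\qquad
\kappa=\frac{\tau\nu}{\|\wtd P\|\,\|\wtd Q\|},\qquad
\Delta_\infty=\sqrt{12\,\tau\nu\,\big[3+\kappa+\ln(1+1/\kappa)\big]},\label{eq:Dinf}\\
\Delta_2=\sqrt\tau\left((\rank\wtd P)^{1/2}+\frac{(\tr Q)^{1/2}+(\tr\wtd Q)^{1/2}}{\|\wtd Q\|^{1/2}}\right).\label{eq:D2}
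\end{gather}

Suppose that we divide $B$ and $\wtd S$ by $\|\wtd P\|^{1/2}$, divide $C$ and $\wtd R$ by $\|\wtd Q\|^{1/2}$, and divide $\tau$ by $\|\wtd P\|\,\|\wtd Q\|$. Admissibility is preserved, and $\wtd A$, $\tau\tSig^{-2}$, $\gamma$, and $\kappa$ do not change. All transfer functions, the $\wtd\sigma_j$, $\sqrt\tau$, $\Delta_\infty$, and $\Delta_2$ are divided by the same number $(\|\wtd P\|\,\|\wtd Q\|)^{1/2}$. It therefore suffices to prove Theorem~\ref{thm:near}, Lemma~\ref{lm:undamp}, and Theorem~\ref{thm:main} for $\|\wtd P\|=\|\wtd Q\|=1$. Lemmas~\ref{lm:proj}--\ref{lm:split} are stated under this normalization, as part of the following setup.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Setup.} We have $\|\wtd S\|=\|\wtd R\|=1$, so that $\kappa=\tau\nu$. The number $s\in\bbC$, with $\beta:=\re s\ge0$, and the diagonal matrix $D\in\bbR^{k\times k}$ satisfy
\begin{equation}\label{eq:D}
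0\preceq D\preceq\tau\tSig^{-2}\preceq D+\beta I.
\end{equation}
We write $Z=sI-A$, $F=Z^{-1}$, and $M=Y^{\T}ZX+D=sI-\wtd A+D$.
}}
\medskip

Condition \eqref{eq:D} lets $\re s$ stand in for part of the damping, so that the damped and undamped models can be treated together. In this notation $\|F\|\le\nu$, and \eqref{eq:adm} reads
\begin{subequations}\label{eq:L}
\begin{align}
Z\wtd P+\wtd PZ^{\HH}&\succeq BB^{\T}+2\beta\wtd P-\tau I,\label{eq:L1}\\
Z^{\HH}\wtd Q+\wtd QZ&\succeq CC^{\T}+2\beta\wtd Q-\tau I.\label{eq:L2}
\end{align}
\end{subequations}

\subsection{Inequalities for the damped projection}

\begin{lemma}\label{lm:proj}
We have
\begin{equation}\label{eq:M}
M\tSig+\tSig M^{\HH}\succeq\wtd B\wtd B^{\T}+\tau\tSig^{-1},\qquad
M^{\HH}\tSig+\tSig M\succeq\wtd C\wtd C^{\T}+\tau\tSig^{-1}.
\end{equation}
In particular, $M$ is nonsingular.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:L1} by $Y^{\T}$ on the left and $Y$ on the right, use \eqref{eq:XY}, and add $2D\tSig$ to both sides. This gives
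$$
M\tSig+\tSig M^{\HH}\succeq\wtd B\wtd B^{\T}+2(D+\beta I)\tSig-\tau\tSig^{-1}.
$$
By \eqref{eq:D}, $(D+\beta I)\tSig\succeq\tau\tSig^{-1}$, and the first inequality follows. The second is obtained in the same way from \eqref{eq:L2} and $X$. Its right-hand side is positive definite, so $M$ has no nonzero null vector.
\end{proof}

Set $W=XM^{-1}Y^{\T}$, so that $C^{\T}WB=\wtd C^{\T}(sI-\wtd A+D)^{-1}\wtd B$. The norms of $X$ and $Y$ may be very large, but they do not enter the next lemma.

\begin{lemma}\label{lm:energy}
Let $\be=(I-WZ)(\wtd S\bxi+\bh)$ for complex vectors $\bxi$ and $\bh$. There are a vector $\bd$ and a symmetric matrix $T$ such that $\be=\wtd S\bd+\bh$,
\begin{equation}\label{eq:T}
0\preceq T\preceq\tau I\preceq T+\beta\wtd S^{\T}\wtd Q\wtd S,
\end{equation}
and
\begin{equation}\label{eq:energy}
\|C^{\T}\be\|^2+2\beta\|\wtd R^{\T}\be\|^2+2\bd^{\HH}T\bd
\le\tau\|\be\|^2+2\tau\|\bd\|\,\|\bxi\|+2\|\bh\|\,\|\wtd R^{\T}Z\be\|.
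\end{equation}
Moreover,
\begin{equation}\label{eq:half}
\|C^{\T}(I-WZ)\wtd S\|\le\sqrt\tau,\qquad\|\wtd R^{\T}(I-ZW)B\|\le\sqrt\tau.
\end{equation}
\end{lemma}

\begin{proof}
Define
$$
T=\wtd UD\tSig^2\wtd U^{\T}+\tau(I-\wtd U\wtd U^{\T}),\quad
\bw=M^{-1}Y^{\T}Z(\wtd S\bxi+\bh),\quad
\bz=\wtd U\tSig^{-1/2}\bw,\quad \bd=\bxi-\bz.
$$
Since $\wtd S^{\T}\wtd Q\wtd S=\wtd U\tSig^2\wtd U^{\T}$, \eqref{eq:T} follows from \eqref{eq:D}. Since $\wtd S\bz=X\bw=WZ(\wtd S\bxi+\bh)$, we have $\be=\wtd S\bd+\bh$. Next,
$$
Y^{\T}Z\be=M\bw-Y^{\T}ZX\bw=D\bw
\quad\mbox{and}\quad
\wtd S^{\T}\wtd Q=\wtd U\tSig^{3/2}Y^{\T}.
$$
Hence $\wtd S^{\T}\wtd QZ\be=\wtd U\tSig^{3/2}D\bw=T\bz$, and
$$
\be^{\HH}\wtd QZ\be=\bd^{\HH}T(\bxi-\bd)+(\wtd R^{\T}\bh)^{\HH}\wtd R^{\T}Z\be.
$$
Evaluating \eqref{eq:L2} at $\be$ and using $\|T\|\le\tau$ and $\|\wtd R\|=1$ gives \eqref{eq:energy}.

Now let $\bh=0$, so that $\be=\wtd S\bd$ and $\|\be\|\le\|\bd\|$. By \eqref{eq:T}, the left-hand side of \eqref{eq:energy} is at least $\|C^{\T}\be\|^2+2\tau\|\bd\|^2$. Therefore
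$$
\|C^{\T}\be\|^2\le2\tau\|\bd\|\,\|\bxi\|-\tau\|\bd\|^2\le\tau\|\bxi\|^2,
$$
which is the first bound in \eqref{eq:half}. The Setup is preserved when $(A,B,C,\wtd S,\wtd R)$ is replaced by $(A^{\T},C,B,\wtd R,\wtd S)$ with the same $s$ and $D$. This exchanges $X$ and $Y$, and it replaces $Z$ and $W$ by $Z^{\T}$ and $W^{\T}$. The first bound becomes $\|B^{\T}(I-W^{\T}Z^{\T})\wtd R\|\le\sqrt\tau$, which is the second after transposition.
\end{proof}

\subsection{A small system close to the original one}
The first bound in \eqref{eq:half} controls the output error for states of the form $\wtd S\bxi$. We now show that the true state response $FB$ is nearly of this form, with a coefficient of moderate size.

\begin{lemma}\label{lm:split}
For $\re s\ge0$, the matrix $Z\wtd P+\tau I$ is nonsingular. Let $\Gamma=(Z\wtd P+\tau I)^{-1}B$, $\Xi=\wtd S^{\T}\Gamma$, and $B_0=\tau\Gamma$, all of which are functions of $s$. Then $B=Z\wtd S\,\Xi+B_0$, and
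\begin{equation}\label{eq:split}
\|B_0\|^2\le\tau,\qquad
\|\Xi\|^2\le\nu\big[2\eu\ln(1+1/\kappa)+2\eu+3\big],\qquad
\|\Xi\|_{\Htwo}^2\le\rank\wtd P.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:L1}, $N=Z\wtd P+\tau I$ satisfies $N+N^{\HH}\succeq BB^{\T}+\tau I$, so it is nonsingular. The identity for $B$ is $N\Gamma=B$. Fix a unit vector $\bu\in\bbC^m$ and let $\bg=\Gamma\bu$. Then
$$
\|B^{\T}\bg\|^2+\tau\|\bg\|^2\le2\re(\bg^{\HH}B\bu)\le\|B^{\T}\bg\|^2+1.
$$
Thus $\tau\|\bg\|^2\le1$, which proves the first bound.

For the second bound, let $\bxi=\wtd S^{\T}\bg$, $\bx=FB\bu=\wtd P\bg+\tau F\bg$, and $L=\bx^{\HH}(\wtd P+\kappa I)^{-1}\bx$. We have
$$
\|\bxi\|^2=\bg^{\HH}\bx-\tau\bg^{\HH}F\bg\le|\bg^{\HH}\bx|+\nu,\qquad
2|\bg^{\HH}\bx|\le L+\bg^{\HH}(\wtd P+\kappa I)\bg\le L+\|\bxi\|^2+\nu.
$$
Hence $\|\bxi\|^2\le L+3\nu$. To bound $L$, multiply \eqref{eq:L1} by $F$ on the left and $F^{\HH}$ on the right:
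\begin{equation}\label{eq:xx}
\bx\bx^{\HH}\preceq FBB^{\T}F^{\HH}\preceq\wtd PF^{\HH}+F\wtd P+\tau FF^{\HH}.
\end{equation}
Let $\bx_i$ be the orthogonal projection of $\bx$ onto the span of the eigenvectors of $\wtd P+\kappa I$ with eigenvalues in $[\kappa\eu^i,\kappa\eu^{i+1})$. All eigenvalues lie in $[\kappa,1+\kappa]$, so only the integers $0\le i\le\ln(1+1/\kappa)$ occur. We have $\bx_i^{\HH}\bx=\|\bx_i\|^2$ and $\|\wtd P\bx_i\|\le\kappa(\eu^{i+1}-1)\|\bx_i\|$. Evaluating \eqref{eq:xx} at $\bx_i$ and using $\tau\nu^2=\kappa\nu$ gives
$$
\|\bx_i\|^4\le\big[2\nu\kappa(\eu^{i+1}-1)+\kappa\nu\big]\|\bx_i\|^2\le2\nu\kappa\eu^{i+1}\|\bx_i\|^2.
$$
Consequently
$$
L\le\sum_i\frac{\|\bx_i\|^2}{\kappa\eu^i}\le2\eu\nu\big[1+\ln(1+1/\kappa)\big],
$$
and the second bound follows.

Finally, $\|\Xi\|_{\F}^2=\tr(\Gamma^{\HH}\wtd P\Gamma)$ does not depend on the choice of the factor of $\wtd P$. For the third bound we may therefore assume that $\wtd S$ has full column rank. Put
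$$
E=\wtd S^{\T}\wtd S,\qquad A_*=E^{-1}(\wtd S^{\T}A\wtd S-\tau I),\qquad B_*=E^{-1}\wtd S^{\T}B.
$$
Multiplying $N\Gamma=B$ by $E^{-1}\wtd S^{\T}$ gives $(sI-A_*)\Xi=B_*$. Multiplying the first inequality in \eqref{eq:adm} by $E^{-1}\wtd S^{\T}$ on the left and by its transpose on the right gives
$$
A_*+A_*^{\T}+B_*B_*^{\T}\preceq-\tau E^{-1}\prec0.
$$
So $A_*$ is stable, and the controllability Gramian of $(A_*,B_*)$ is at most the identity matrix of order $\rank\wtd P$. The trace of this Gramian is $\|\Xi\|_{\Htwo}^2$.
\end{proof}

\begin{theorem}\label{thm:near}
Let $A$ be stable and $\tau$ admissible. If $\beta=\re s\ge0$ and the diagonal matrix $D$ satisfy \eqref{eq:D}, then
\begin{equation}\label{eq:near}
\|H(s)-\wtd C^{\T}(sI-\wtd A+D)^{-1}\wtd B\|\le\Delta_\infty.
\end{equation}
The matrix $\wtd A-\tau\tSig^{-2}$ is stable, and
\begin{equation}\label{eq:nearG}
\|H-G_\tau\|_{\Hinf}\le\Delta_\infty,\qquad\|H-G_\tau\|_{\Htwo}\le\Delta_2.
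\end{equation}
\end{theorem}

\begin{proof}
Fix a unit vector $\bu\in\bbC^m$, and put $\bxi=\Xi\bu$ and $\bh=FB_0\bu$. By Lemma~\ref{lm:split},
$$
FB\bu=\wtd S\bxi+\bh,\qquad\|Z\bh\|\le\sqrt\tau,\qquad\|\bh\|\le\nu\sqrt\tau.
$$
The vector $\be$ in Lemma~\ref{lm:energy} is now $(F-W)B\bu$, so we must show $\|C^{\T}\be\|\le\Delta_\infty$.

Since $Z\be=(I-ZW)B\bu$, the second bound in \eqref{eq:half} gives $\|\wtd R^{\T}Z\be\|\le\sqrt\tau$. Also $\|\be\|\le\|\bd\|+\|\bh\|$. The three terms on the right of \eqref{eq:energy} therefore satisfy
$$
\tau\|\be\|^2\le\tfrac76\tau\|\bd\|^2+7\kappa^2,\qquad
2\tau\|\bd\|\,\|\bxi\|\le\tfrac12\tau\|\bd\|^2+2\tau\|\bxi\|^2,\qquad
2\|\bh\|\,\|\wtd R^{\T}Z\be\|\le2\kappa.
$$
For the left-hand side, evaluate \eqref{eq:L2} at $\bh$ to get
$$
2\beta\|\wtd R^{\T}\bh\|^2\le2\|\bh\|\,\|Z\bh\|+\tau\|\bh\|^2\le2\kappa+\kappa^2.
$$
Together with $\|\wtd R^{\T}\be\|^2\ge\frac56\|\wtd R^{\T}\wtd S\bd\|^2-5\|\wtd R^{\T}\bh\|^2$ and \eqref{eq:T}, this yields
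$$
2\beta\|\wtd R^{\T}\be\|^2+2\bd^{\HH}T\bd\ge\tfrac53\tau\|\bd\|^2-10\kappa-5\kappa^2.
$$
Insert these estimates into \eqref{eq:energy}. The terms in $\|\bd\|^2$ cancel because $\frac76+\frac12=\frac53$, and \eqref{eq:split} gives
$$
\|C^{\T}\be\|^2\le2\tau\|\bxi\|^2+12\kappa+12\kappa^2
\le\kappa\big[4\eu\ln(1+1/\kappa)+4\eu+18+12\kappa\big]\le\Delta_\infty^2.
$$
This proves \eqref{eq:near}.

The choice $D=\tau\tSig^{-2}$ satisfies \eqref{eq:D} for every $\beta\ge0$. Lemma~\ref{lm:proj} at $s=0$ shows that $\wtd A-\tau\tSig^{-2}$ is stable and that the observability Gramian of $(\wtd A-\tau\tSig^{-2},\wtd B,\wtd C)$ is at most $\tSig$. The first bound in \eqref{eq:nearG} is a case of \eqref{eq:near}. For the second, Lemma~\ref{lm:split} gives
$$
H-G_\tau=C^{\T}(F-W)B=C^{\T}(I-WZ)\wtd S\,\Xi+C^{\T}(F-W)B_0.
$$
By \eqref{eq:half} and \eqref{eq:split}, at each point of the imaginary axis,
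$$
\|H-G_\tau\|_{\F}\le\sqrt\tau\,\big(\|\Xi\|_{\F}+\|C^{\T}F\|_{\F}+\|C^{\T}W\|_{\F}\big).
$$
We have $\|\Xi\|_{\Htwo}^2\le\rank\wtd P$ and $\|C^{\T}F\|_{\Htwo}^2=\tr Q$. Since $C^{\T}W=\wtd C^{\T}M^{-1}Y^{\T}$, we also have
$$
\|C^{\T}W\|_{\Htwo}^2\le\tr(Y\tSig Y^{\T})=\|\wtd R\wtd V\|_{\F}^2\le\tr\wtd Q.
$$
Minkowski's inequality completes the proof.
\end{proof}

\subsection{Bounds for the reduced transfer functions}
We first compare the two reduced systems of order $r$. When $\wtd A_{11}$ is stable, let
\begin{equation}\label{eq:nut}
\check A=\tSig_1^{-1/2}\wtd A_{11}\tSig_1^{1/2},\qquad
\wtd\nu=\sup_{\omega\in\bbR}\|(\iota\omega I-\check A)^{-1}\|.
\end{equation}

\begin{lemma}\label{lm:undamp}
The matrix $\wtd A_{11}-\tau\tSig_1^{-2}$ is stable. If $\wtd A_{11}$ is stable too, then
$$
\|\wtd H_{\BT}-\wtd H_\tau\|_{\Hinf}\le\sqrt{2\tau\wtd\nu}+\frac{\tau\wtd\nu}{\wtd\sigma_r}.
$$
\end{lemma}

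\begin{proof}
Let $s=\iota\omega$ and $M_1=sI-\wtd A_{11}+\tau\tSig_1^{-2}$. The leading blocks of \eqref{eq:M} with $D=\tau\tSig^{-2}$ are
\begin{equation}\label{eq:M1}
M_1\tSig_1+\tSig_1M_1^{\HH}\succeq\wtd B_1\wtd B_1^{\T}+\tau\tSig_1^{-1},\qquad
M_1^{\HH}\tSig_1+\tSig_1M_1\succeq\wtd C_1\wtd C_1^{\T}+\tau\tSig_1^{-1}.
\end{equation}
At $s=0$, they prove the first claim by Lyapunov's theorem. Now let $\wtd A_{11}$ be stable. With $\check F=(sI-\check A)^{-1}$ and $\check B=\tSig_1^{-1/2}\wtd B_1$, the resolvent identity gives
$$
\wtd H_{\BT}(s)-\wtd H_\tau(s)=\big(\tau\wtd C_1^{\T}M_1^{-1}\tSig_1^{-3/2}\big)\big(\check F\check B\big).
$$
Evaluate the second inequality in \eqref{eq:M1} at $\bw=\tau M_1^{-1}\tSig_1^{-3/2}\bv$, where $\bv\in\bbC^r$:
$$
\|\wtd C_1^{\T}\bw\|^2+\tau\|\tSig_1^{-1/2}\bw\|^2\le2\tau\|\tSig_1^{-1/2}\bw\|\,\|\bv\|.
$$
Hence $\|\wtd C_1^{\T}\bw\|^2\le\tau\|\bv\|^2$, and the first factor has norm at most $\sqrt\tau$. The first inequality in \eqref{eq:M1} gives $\check A+\check A^{\T}+\check B\check B^{\T}\preceq\tau\tSig_1^{-2}\preceq\gamma I$. Therefore
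$$
\check F\check B\check B^{\T}\check F^{\HH}\preceq\check F+\check F^{\HH}+\gamma\check F\check F^{\HH},
$$
and the second factor has norm at most $\sqrt{2\wtd\nu}+\sqrt\gamma\,\wtd\nu$. Finally, $\sqrt{\tau\gamma}=\tau/\wtd\sigma_r$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ be stable, let $\wtd P,\wtd Q\succeq0$, and let $1\le r\le k=\rank(\wtd P\wtd Q)$. Let $\tau>0$ satisfy \eqref{eq:adm}, for example the value in \eqref{eq:tau-eps}. With $\gamma$, $\Delta_\infty$, and $\Delta_2$ as in \eqref{eq:Dinf} and \eqref{eq:D2}, the following statements hold.
\begin{enumerate}
\item[\rm(a)] The damped reduced system is stable, and
$$
\|H-\wtd H_\tau\|_{\Hinf}\le2\sum_{j=r+1}^k\wtd\sigma_j+\Delta_\infty.
$$
\item[\rm(b)] Every eigenvalue of $\wtd A_{11}$ has real part less than $\gamma$, and
$$
\sup_{\re s\ge\gamma}\|H(s)-\wtd H_{\BT}(s)\|\le2\sum_{j=r+1}^k\wtd\sigma_j+\Delta_\infty.
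$$
Consequently, for zero initial states and every $t>0$, the output $\wtd\by$ of the undamped reduced system satisfies
$$
\|\by-\wtd\by\|_{L^2(0,t)}\le\eu^{\gamma t}\Big(2\sum_{j=r+1}^k\wtd\sigma_j+\Delta_\infty\Big)\|\bu\|_{L^2(0,t)}.
$$
\item[\rm(c)] If $\wtd A_{11}$ is stable, then, with $\wtd\nu$ as in \eqref{eq:nut},
$$
\|H-\wtd H_{\BT}\|_{\Hinf}\le2\sum_{j=r+1}^k\wtd\sigma_j+\Delta_\infty+\sqrt{2\tau\wtd\nu}+\frac{\tau\wtd\nu}{\wtd\sigma_r}.
$$
\item[\rm(d)] Let $H_{\rm rd}$ be any stable, strictly proper $p\times m$ transfer function, such as $\wtd H_\tau$, or $\wtd H_{\BT}$ when it is stable. Then
$$
\Big|\,\|H-H_{\rm rd}\|_{\Htwo}-\|G_\tau-H_{\rm rd}\|_{\Htwo}\Big|\le\Delta_2.
$$
The same holds in the Hankel and $\Hinf$ norms with $\Delta_\infty$ in place of $\Delta_2$.
\end{enumerate}
If $\wtd P\preceq P$ and $\wtd Q\preceq Q$, then each $\wtd\sigma_j$ in the sums may be replaced by $\sigma_j$.
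\end{theorem}

\begin{proof}
By Lemma~\ref{lm:proj} with $s=0$ and $D=\tau\tSig^{-2}$, the system $(\wtd A-\tau\tSig^{-2},\wtd B,\wtd C)$ and the matrix $\tSig$ satisfy the hypotheses of Lemma~\ref{lm:gen}. Hence
\begin{equation}\label{eq:Gtail}
\|G_\tau-\wtd H_\tau\|_{\Hinf}\le2\sum_{j=r+1}^k\wtd\sigma_j.
\end{equation}
Together with \eqref{eq:nearG} and Lemma~\ref{lm:undamp}, this proves (a) and (c). Part (d) follows from \eqref{eq:nearG} and the triangle inequality.

For (b), take
$$
D=\diag(0,\dots,0,\;\tau/\wtd\sigma_{r+1}^2,\dots,\tau/\wtd\sigma_k^2),
$$
which satisfies \eqref{eq:D} for all $\beta\ge\gamma$. Let $G(s)=\wtd C^{\T}(sI-\wtd A+D)^{-1}\wtd B$. By Lemma~\ref{lm:proj} with $s=\gamma$, Lemma~\ref{lm:gen} applies to $(\wtd A-D-\gamma I,\wtd B,\wtd C)$. This system has transfer function $G(\,\cdot+\gamma)$, and its truncation is $(\wtd A_{11}-\gamma I,\wtd B_1,\wtd C_1)$. So $\wtd A_{11}-\gamma I$ is stable, and
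$$
\|G(s)-\wtd H_{\BT}(s)\|\le2\sum_{j=r+1}^k\wtd\sigma_j\quad\mbox{for }\re s\ge\gamma.
$$
On the same half-plane, $\|H(s)-G(s)\|\le\Delta_\infty$ by \eqref{eq:near}. This proves the first bound in (b). By causality we may set $\bu=0$ after time $t$. The map $\eu^{-\gamma\,\cdot}\bu\mapsto\eu^{-\gamma\,\cdot}(\by-\wtd\by)$ has the stable transfer function $(H-\wtd H_{\BT})(\,\cdot+\gamma)$, so Plancherel's theorem gives the second bound in (b).

The last assertion follows from Lemma~\ref{lm:sv}.
\end{proof}

\begin{remark}
With $\tau$ from \eqref{eq:tau-eps}, we have $\Delta_\infty=O(\sqrt{\epsilon\ln(1/\epsilon)})$ and $\Delta_2=O(\sqrt\epsilon)$ as $\epsilon\to0$. The constant in the first estimate depends only on $\|A\|$, $\nu$, $\|P\|$, and $\|Q\|$. If $\tau$ is computed from the residuals instead, then $\|A\|$ does not appear. Given an upper bound on $\nu$, part (a) thus provides a stopping criterion for the Lyapunov solver that is valid for all orders $r\le k$ at once. The quantity $\|G_\tau-H_{\rm rd}\|$ in (d) involves only small matrices.
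\end{remark}

\begin{remark}
The hypotheses of \cite[Theorem~4.4]{zhli} imply that $\wtd A_{11}$ is stable, as noted in \cite[Section~4.2]{zhli}. Parts (c) and (d) therefore apply to the same reduced model in every case covered there. The leading term in (a)--(c) is the classical bound, rather than the actual error $\|H-H_{\BT}\|$ in \eqref{eq:ZL}. When $\sigma_r=\sigma_{r+1}$, the function $H_{\BT}$ is in general not unique.
\end{remark}

If the constants may depend on the Hankel singular values, then the rate is linear. The next theorem is a supplement based on standard perturbation arguments; compare the convergence proof in \cite{reis}.

\begin{theorem}\label{thm:fixed}
Fix a stable and minimal system \eqref{eq:sys} and $1\le r<n$. Let $\wtd P,\wtd Q\succeq0$ satisfy \eqref{eq:eps}, and let $\tau$ be given by \eqref{eq:tau-eps}. As $\epsilon\to0$, the following hold with constants that depend on the system.
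\begin{enumerate}
\item[\rm(a)] $\|H-\wtd H_\tau\|_{\Hinf}\le2\sum_{j=r+1}^n\sigma_j+O(\epsilon)$.
\item[\rm(b)] If $\sigma_r>\sigma_{r+1}$, then $\wtd A_{11}$ is stable for small $\epsilon$, and both $H_{\BT}-\wtd H_{\BT}$ and $H_{\BT}-\wtd H_\tau$ are $O(\epsilon)$ in the $\Hinf$, Hankel, and $\Htwo$ norms.
\end{enumerate}
\end{theorem}

\begin{proof}
Changing the matrices of a fixed stable system by $O(\epsilon)$ preserves stability for small $\epsilon$. By the resolvent identity, it changes the transfer function at $\iota\omega$ by $O(\epsilon/(1+|\omega|))$, and hence by $O(\epsilon)$ in all three norms.

For small $\epsilon$ we have $k=n$, $Y^{\T}=X^{-1}$, and $\wtd P\wtd Q=X\tSig^2X^{-1}$. So $G_\tau$ is the transfer function of $(A_\tau,B,C)$, where $A_\tau=A-\tau(\wtd P\wtd Q)^{-1}=A+O(\epsilon)$. Lemma~\ref{lm:sv} gives $\wtd\sigma_j\le\sigma_j+O(\epsilon)$, and (a) follows from \eqref{eq:Gtail}.

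For (b), let $\what X_1,\what Y_1$ be biorthogonal bases for exact balanced truncation, and let $X_1,Y_1$ consist of the first $r$ columns of $X,Y$. Then $\Pi=\what X_1\what Y_1^{\T}$ and $\wtd\Pi=X_1Y_1^{\T}$ are the spectral projectors of $PQ$ and $\wtd P\wtd Q$ for their $r$ largest eigenvalues. Integrate the two resolvents over a fixed contour that separates $\sigma_1^2,\dots,\sigma_r^2$ from the other eigenvalues of $PQ$. This gives $\wtd\Pi=\Pi+O(\epsilon)$. Hence
$$
\wtd\Pi\what X_1=\what X_1+O(\epsilon)\quad\mbox{and}\quad
\wtd\Pi^{\T}\what Y_1(\what Y_1^{\T}\wtd\Pi\what X_1)^{-\T}=\what Y_1+O(\epsilon)
$$
are biorthogonal bases of the column spaces of $X_1$ and $Y_1$. Projecting $(A,B,C)$ and $(A_\tau,B,C)$ with these bases gives realizations of $\wtd H_{\BT}$ and $\wtd H_\tau$. Both are within $O(\epsilon)$ of the exact reduced system, which is stable by Theorem~\ref{thm:classical}.
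\end{proof}

\subsection{Sharpness of the bounds}
In all three examples the system is minimal, $\wtd P\preceq P$, and $\wtd Q\preceq Q$.

\begin{example}[the square root]\label{ex:sqrt}
Let $0<\eta<\sqrt\epsilon<1$, and set
$$
A=-\tfrac12I_3,\quad P=\diag(1,\epsilon,\eta),\quad Q=\diag(1,1,\eta),\quad B=P^{1/2},\quad C=Q^{1/2}.
$$
Take $\wtd P=\diag(1,0,\eta)$, $\wtd Q=Q$, and $r=k=2$. Then $\nu=2$, and $\tau=\epsilon$ is admissible. Both $\wtd H_{\BT}$ and $\wtd H_\tau$ omit the second state, so the $(2,2)$ entry of either error is $\sqrt\epsilon/(s+\frac12)$. Either error is therefore at least $\sqrt{2\tau\nu}$ in the $\Hinf$ norm and at least $\sqrt\tau$ in the Hankel and $\Htwo$ norms. Exact balanced truncation omits the third state instead, and its error tends to $0$ with $\eta$. Thus no bound on the additional error whose constants depend only on $n$, $\|A\|$, $\nu$, $\|P\|$, and $\|Q\|$ can be $o(\sqrt\epsilon)$.
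\end{example}

\begin{example}[the logarithm]\label{ex:log}
For $n\ge2$, let $J\in\bbR^{n\times n}$ have ones on the superdiagonal and zeros elsewhere. Let $A_0=-(I+J)(I-J)^{-1}$ and $\bb=\sqrt2\,[1,\dots,1]^{\T}$, so that $A_0+A_0^{\T}+\bb\bb^{\T}=0$. With $\Lambda=\diag(1,2,\dots,2^{n-1})$, set
$$
A=\Lambda A_0\Lambda^{-1}=-(I+J/2)(I-J/2)^{-1},\qquad B=\Lambda\bb,\qquad C=\Lambda^{-1}\bb.
$$
Then $P=\Lambda^2$, $Q=\Lambda^{-2}$, and
$$
1-H(s)=\frac{\det(sI-A_0-\bb\bb^{\T})}{\det(sI-A_0)}=\frac{\det(sI+A_0^{\T})}{\det(sI-A_0)}=\Big(\frac{s-1}{s+1}\Big)^n.
$$
For $\bx=(I-J/2)\bv$, we have $-\re(\bx^{\HH}A\bx)=\|\bv\|^2-\frac14\|J\bv\|^2\ge\frac34\|\bv\|^2\ge\frac13\|\bx\|^2$. Since $-1$ is an eigenvalue of $A$, it follows that $1\le\nu\le3$.

Take $\wtd P=(1-\theta)P$ with $\theta=1/(1+n\|B\|^2)$, $\wtd Q=Q$, and $r=k=n$. The smallest admissible value is $\tau=\theta\|B\|^2=(1-\theta)/n$. For this value, $\tau\tSig^{-2}=I/n$ and $\wtd H_\tau(s)=H(s+1/n)$. Also $\kappa=\nu/(n4^{n-1})$, so $\kappa\le1$ and $\ln(1+1/\kappa)\le2n$. This gives $\Delta_\infty^2\le36(4+2n)/n\le144$. Therefore
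$$
\|H-\wtd H_\tau\|_{\Hinf}\ge|H(0)-H(1/n)|=1-\Big(\frac{n-1}{n+1}\Big)^n\ge1-\eu^{-2}\ge\frac{\Delta_\infty}{14},
$$
while $\tau\nu\le3/n\to0$. Theorem~\ref{thm:main}(a) is attained here within a factor of $14$, and its logarithm cannot be removed.
\end{example}

\begin{example}[loss of stability]\label{ex:unstable}
Let
$$
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=C=\begin{bmatrix}0\\\sqrt2\end{bmatrix}.
$$
Then $P=Q=I$, $\|A\|\le2$, and $H(0)=0$. Choose $0<a\le1/4$ and $a/(1+a)\le b<a$. Let $\bx$ and $\by$ be the unit vectors along $[1,a]^{\T}$ and $[1,b]^{\T}$, and let $\bx_\perp$ and $\by_\perp$ be their rotations by $\pi/2$. The angle $\phi$ between $\bx$ and $\by$ satisfies $0<\sin\phi\le a-b\le ab\le1/16$. With $c=1-\sin\phi$, take
$$
\wtd S=[\sqrt c\,\bx,\;c\,\by_\perp],\qquad\wtd R=[\sqrt c\,\by,\;c\,\bx_\perp],
\qquad\mbox{so that}\qquad\wtd S^{\T}\wtd R=\cos\phi\,\diag(c,c^2).
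$$
The matrix $\bx\bx^{\T}+\by_\perp\by_\perp^{\T}$ has eigenvalues $1\pm\sin\phi$. Hence $c^3I\preceq\wtd P\preceq I$, and the same holds for $\wtd Q$. So \eqref{eq:eps} holds with $\epsilon=3ab$, and $\tau=12ab$ is admissible. For $r=1$,
$$
\wtd H_{\BT}(s)=\frac{2ab}{(1+ab)(s+\mu)},\qquad\mu=\frac{ab-(a-b)}{1+ab}\ge0.
$$
If $b=a/(1+a)$, then $\wtd H_{\BT}$ has a pole at $0$, although $\epsilon\to0$ as $a\to0$. Thus the damping in Theorem~\ref{thm:main}(a), the shift in (b), and the stability hypothesis in (c) cannot be omitted. For larger $b$, the reduced system is stable with $\wtd\nu=1/\mu$. Since $\wtd\sigma_1=c\cos\phi\ge0.93$,
$$
\|H-\wtd H_{\BT}\|_{\Hinf}\ge|\wtd H_{\BT}(0)|=\frac{\tau\wtd\nu}{6(1+ab)}\ge\frac17\cdot\frac{\tau\wtd\nu}{\wtd\sigma_1}.
$$
So the last term in (c), which dominates that bound as $\mu\to0$, is attained within a factor of $7$.
\end{example}

\section{Concluding Remarks}\label{sec:concl}
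For a stable system, the two classical guarantees of balanced truncation extend to arbitrary positive semidefinite approximate Gramians once the diagonal matrix $\tau\tSig_1^{-2}$ is subtracted from the reduced state matrix. The reduced system is stable, and its error is at most twice the computed tail plus $\Delta_\infty$. No gap, ordering of the Gramians, or accuracy threshold is needed. Without the subtraction, the same bound holds on a shifted half-plane. It holds on the imaginary axis, with two more terms, whenever the reduced system is stable.

Two points remain open. We have shown that the logarithm is necessary only for the damped model, and we do not know whether it is needed in Theorem~\ref{thm:main}(b) and (c). Also, the constants in the linear rates of Theorem~\ref{thm:fixed} are not explicit, and our proof lets them depend on $\sigma_n$. An explicit gap-free bound that interpolates between Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:fixed}(a) would be of interest.

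\appendix
\section{Truncation under Lyapunov inequalities}
The following lemma is known; results of this kind go back to \cite{bdg,hipr}. We derive it from Theorem~\ref{thm:classical} to make clear that no gap is required.

\begin{lemma}\label{lm:gen}
Let $\Theta=\diag(\theta_1,\dots,\theta_k)$ with $\theta_1\ge\dots\ge\theta_k>0$. Let $(\mathcal A,\mathcal B,\mathcal C)$ be a real system of order $k$, with transfer function $G$, such that
$$
\mathcal A\Theta+\Theta\mathcal A^{\T}+\mathcal B\mathcal B^{\T}\prec0,\qquad
\mathcal A^{\T}\Theta+\Theta\mathcal A+\mathcal C\mathcal C^{\T}\prec0.
$$
For $1\le r\le k$, the system obtained by keeping the first $r$ states is stable, and its transfer function $G_r$ satisfies $\|G-G_r\|_{\Hinf}\le2\sum_{j=r+1}^k\theta_j$.
\end{lemma}

\begin{proof}
Since $\Theta$ is diagonal, the leading $r\times r$ block of the first inequality is a strict Lyapunov inequality for the leading block of $\mathcal A$. This proves stability for every $r$, including $r=k$. The bound is trivial for $r=k$, so let $r<k$.

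Both inequalities remain strict if $\Theta$ is replaced by a sufficiently close diagonal matrix $\Theta'$ with entries $\theta_1'>\dots>\theta_k'>0$. Write their left-hand sides, with $\Theta'$ in place of $\Theta$, as $-E_1E_1^{\T}$ and $-E_2E_2^{\T}$. The system $(\mathcal A,[\mathcal B,E_1],[\mathcal C,E_2])$ is stable and has both Gramians equal to $\Theta'$. By Theorem~\ref{thm:classical}, its truncation error is at most $2\sum_{j>r}\theta_j'$ in the $\Hinf$ norm. The function $G-G_r$ is a submatrix of that error. Letting $\Theta'\to\Theta$ completes the proof.
\end{proof}

\end{document}
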